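# On the Price of Convexity in Confidence-Constrained Rank Recovery for Topic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of topics in a topic model can be recovered by minimizing the rank over a confidence ball around the sample term-by-document matrix. In practice the rank is replaced with the nuclear norm. In this paper, we ask whether any convex function can replace the rank and keep the guarantee. We show that none can when there are two or more topics, and we determine how much the ball must be enlarged. With $T$ topics, the necessary and sufficient enlargement factor is $(1+o(1))\sqrt{T/8}$ as $T$ grows. If a fixed number $r$ of spurious topics is tolerated, it is $(1+o(1))\sqrt{T/(4r+8)}$. The lower bound holds for every convex objective and every data-driven tuning rule. It is attained by a new self-weighted nuclear norm, while singular value soft thresholding needs twice the radius. Additionally, we show that a calibrated likelihood constraint also loses its confidence level under every convex objective.**

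***Index Terms*—Topic models, Rank recovery, Confidence constraints, Convex relaxation, Weighted nuclear norm.**

## I. Introduction

Topic models describe a collection of documents or images by a small number of distributions over a vocabulary. The number of topics is the rank of the term-by-document probability matrix, which is observed through multinomial noise. Most methods for estimating a low-rank matrix have a tuning parameter, and the rank they report depends on it.

Behmardi and Raich [1] remove this parameter by minimizing the rank over a confidence ball whose radius is fixed by the sampling model. They prove that this confidence-constrained rank minimization (CRM) returns the exact number of topics. For computation they substitute the nuclear norm for the rank, following [2], and leave open when the two programs agree. The nuclear norm is only one candidate. It ignores the fact that frequent words are noisier than rare ones, so a better convex function might succeed where it fails. Our interest is in the best that any convex function can do.

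Rank recovery has been studied mainly one penalty at a time. Conditions for rank consistency of the nuclear norm are given in [3], [4]. It is compared with rank penalization in [5], and its tuning by the size of the residual is studied in [6]. Bellec [7] bounds the error of a given seminorm penalty from below through its noise barrier and its large signal bias. Two works consider a whole class of convex penalties. Celentano and Montanari [8] bound the estimation error in Gaussian linear regression. Traonmilin, Gribonval and Vaiter [9] show that the nuclear norm is optimal for noiseless recovery under criteria based on restricted isometry. None of these results determines the cost of exact rank recovery from noisy data over all convex penalties.

Our contributions are the following. 1) We prove a lower bound on the radius that every convex objective needs. At the radius of [1], every such objective reports at least $\max\{1,(T-8)/5\}$ spurious topics on some model with $T\ge2$ topics. 2) We construct a convex objective that matches the bound, including its leading constant. 3) We show that the nuclear norm program of [1] can fail on a single topic. 4) We bound the success probability of every convex objective under a likelihood constraint.

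Section II formulates the problem. Section III proves the lower bound and Section IV the matching guarantee. Section V treats the nuclear norm and likelihood formulations, and Section VI concludes.

## II. Problem formulation

### A. Topic models and the confidence ball

A probability matrix has nonnegative entries and unit column sums. An $L\times M$ matrix $\Psi$ is a *topic model with $T$ topics* if it has rank $T$ and is the product of an $L\times T$ and a $T\times M$ probability matrix. It is *$\gamma$-distinct* if its nonzero singular values exceed $\gamma$. We observe $\hat\Psi$, whose columns are independent with $n\hat\Psi_{\cdot d}\sim\text{multinomial}(\Psi_{\cdot d},n)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Table I lists the remaining notation.

TABLE I. NOTATION

| Symbol | Meaning |
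|---|---|
| $L,\ M,\ n$ | Vocabulary size, number of documents, words per document |
| $\nu$ | Noise level $\sqrt{M/n}$ |
| $Z,\ C$ | Normalized noise $(\hat\Psi-\Psi)/\nu$, and $ZZ^\top$ |
| $\mathcal A$ | Real $L\times M$ matrices with unit column sums |
| $P,\ J$ | Centering projections $I-11^\top/L$ and $I-11^\top/M$ |
| $p,\ \Sigma_p$ | Word frequencies $\Psi1/M$, and $\mathrm{diag}(p)-pp^\top$ |
| $U,\ V$ | Orthogonal projections onto the column and row spaces of $\Psi J$ |

The row space of any $X\in\mathcal A$ contains $1^\top$, so $\text{Rank}(X)=1+\text{Rank}(XJ)$. Appendix A gives

$$
\mathbb E|Z_{\cdot d}|^2\le\frac1M,\quad \mathbb EC=\Sigma_p-\frac{\Psi J\Psi^\top}{M},\quad \mathbb E\|C-\mathbb EC\|_F^2\le\frac3M,\quad \text{Var}(\text{tr}\,C)\le\frac3M. \tag{1}
$$

CRM minimizes the rank over probability matrices within Frobenius distance $\epsilon^*$ of $\hat\Psi$, where

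$$
\epsilon^{*2}=\nu^2\Big(1+k\sqrt{(1+3/n)/(2M)}\Big).
$$

If $\Psi$ is $\gamma$-distinct with $\gamma>2\epsilon^*$, then with probability at least $1-1/(1+k^2)$ the solution has the rank of $\Psi$ and error at most $2\epsilon^*$ [1, Theorem 1]. At every fixed confidence level, $\epsilon^*/\nu\to1$ as $M\to\infty$.

### B. Convex surrogates

A *surrogate* is a function $F:\mathcal A\to(-\infty,+\infty]$ whose sublevel sets are closed and convex. It may depend on $L,M,n$ and $T$, but not on the data. Positivity, or any other closed convex constraint, is imposed through the value $+\infty$. We study the program

$$
\text{minimize } F(X)\quad\text{subject to}\quad X\in\mathcal A,\quad \|X-\hat\Psi\|_F\le\kappa\nu, \tag{2}
$$

and ask how large the *inflation* $\kappa$ must be for the solution to have the correct rank.

The *path* of $F$ is the set of Euclidean projections of $\hat\Psi$ onto the nonempty sublevel sets $\{F\le c\}$, $c\in\mathbb R$. It contains the solution of (2) for every radius, with ties resolved in favor of the solution nearest to $\hat\Psi$. It also contains every minimizer of $\|X-\hat\Psi\|_F^2+\lambda F(X)$ for every $\lambda>0$. A statement about the whole path therefore covers every rule for choosing the radius or the penalty weight.

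## III. Limits of convex surrogates

*Theorem 1:* Let $r\ge0$ and $T\ge r+2$ be integers. Let $\kappa>0$ satisfy

$$
\kappa^2<\frac{T-r}{4(r+2)},\qquad\text{or else}\qquad r=0\ \text{ and }\ \kappa^2\le1.02.
$$

There is $N=N(T,r,\kappa)$ such that the following holds whenever $L,M\ge N$ and $n\ge NL^2M$. For every surrogate $F$ there is an entrywise positive, $(NL)^{-1}$-distinct topic model $\Psi$ with $T$ topics for which, with probability at least $1-N/M$, every $X$ on the path of $F$ with $\text{Rank}(X)\le T+r$ satisfies

$$
\|X-\hat\Psi\|_F>\kappa\nu\qquad\text{and}\qquad\|X-\Psi\|_F>(\kappa-2)\nu .
$$

The distinctness in Theorem 1 does not decrease with $n$. For long documents these models satisfy the hypothesis of CRM with an arbitrarily large margin. Taking $r=0$ shows that a convex method which finds the rank must have an error of order at least $\sqrt T\,\nu$, although $\hat\Psi$ itself has error $\mathcal O(\nu)$. Taking $\kappa$ slightly above one, with $r=0$ or with the largest integer $r<(T-8)/5$, gives the following.

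*Corollary 2:* Fix $T\ge2$ and the confidence level. Let $L,M$ and $n/(L^2M)$ be sufficiently large. For every surrogate there is a topic model with $T$ topics that satisfies the hypothesis of CRM, on which the solution of (2) at radius $\epsilon^*$ has rank at least $T+\max\{1,(T-8)/5\}$, or does not exist, with probability $1-\mathcal O(1/M)$.

The proof of Theorem 1 uses two lemmas. The first removes $F$ from the problem. It is related to the reduction from a convex regularizer to an atomic norm in [9].

*Lemma 3:* Let $F$ be a surrogate, let $\mathcal F\subset\mathcal A$ be nonempty and compact, and let $\rho>0$. There is $\Psi\in\mathcal F$ with the following property. Suppose that $\|X-\Psi\|_F\le\rho$, that $F(X)<\infty$, and that $\langle R,X'-X\rangle\le0$ whenever $F(X')\le F(X)$. Then

$$
\langle R,\Psi'-\Psi\rangle\le3\rho\|R\|_F\qquad\text{for all }\Psi'\in\mathcal F. \tag{3}
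$$

*Proof:* Take a finite $\rho$-net of $\mathcal F$. Assign to each net point the minimum of $F$ over the closed ball of radius $\rho$ around it, and let $\Psi$ be a net point with the largest value. This value is at most $F(X)$. Hence each $\Psi'\in\mathcal F$ lies within $2\rho$ of some $X'$ with $F(X')\le F(X)$. Writing $\Psi'-\Psi=(\Psi'-X')+(X'-X)+(X-\Psi)$ gives (3). ∎

*Lemma 4:* Let $\Psi\in\mathcal A$ have rank $T$, and let the nonzero singular values of $\Psi J$ be at least $s'$. Suppose $X\in\mathcal A$, $\text{Rank}(X)\le T+r$ and $\|X-\Psi\|_F\le\rho\le s'/2$. Then some matrix $Y$ of rank at most $r$ satisfies

$$
\|(I-U)X(J-V)-Y\|_F\le2\rho^2/s'.
$$

*Proof:* Split $XJ$ into blocks $X_{ij}$ according to $U,I-U$ on the left and $V,I-V$ on the right. The block $X_{11}$ is invertible with $\|X_{11}^{-1}\|\le2/s'$, and $\|X_{12}\|_F,\|X_{21}\|_F\le\rho$. The Schur complement $Y=X_{22}-X_{21}X_{11}^{-1}X_{12}$ has rank $\text{Rank}(XJ)-(T-1)\le r$. ∎

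*Proof of Theorem 1:* Put $m=r+2$. Fix $a\in(0,1/m)$ and $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$, to be chosen at the end. Let $\eta>0$ be small. Constants in $\mathcal O(\cdot)$ depend only on $T,\kappa,a,\alpha$.

*1) The family.* Call the first $m$ words frequent and the others rare. Let $p$ give probability $a$ to each frequent word and $p_0=(1-ma)/(L-m)$ to each rare word. Put $s=p_0/T$ and $s'=\eta s$. For large $N$,

$$
p_0\le\min(a,\eta),\qquad \nu\le\eta^2s',\qquad s'>(NL)^{-1}.
$$

Let $\mathcal H$ and $\mathcal W$ be the spaces of zero-sum vectors supported on the frequent and on the rare words, respectively. Both are orthogonal to $p$. Thus $\Sigma_p$ acts as multiplication by $a$ on $\mathcal H$ and by $p_0$ on $\mathcal W$. Let $\mathcal F$ consist of all matrices

$$
p1^\top+s'\sum_{i=1}^{m-1}(\alpha h_i+\beta w_i)v_i^\top+s\sum_{i=m}^{T-1}w_iv_i^\top, \tag{4}
$$

where $(h_i)$, $(w_i)$ and $(v_i)$ are orthonormal systems in $\mathcal H$, $\mathcal W$ and $1^\perp\subset\mathbb R^M$.

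Each such matrix has rank $T$, and its nonzero singular values belong to $\{\sqrt M|p|,s,s'\}$. Its columns lie in a $(T-1)$-dimensional ball of radius $s$ around $p$. A regular simplex circumscribed about this ball has its vertices at distance $(T-1)s<p_0$ from $p$, so they are positive probability vectors. Hence every member of $\mathcal F$ is a positive topic model with $T$ topics. Let $\Psi$ be the member given by Lemma 3 with $\rho=(\kappa+2)\nu$.

*2) The noise.* Put $Z_0=Z(J-V)$ and $C_0=Z_0Z_0^\top$. The projection $I-J+V$ has rank $T$, and the columns of $Z$ are independent and centered. So $C-C_0$ is positive semidefinite with expected trace at most $T/M$. By (1) and the Markov and Chebyshev inequalities, with probability $1-\mathcal O(1/(\eta^2M))$,

$$
\|Z\|_F\le2,\qquad\|C_0-\Sigma_p\|_F=\mathcal O(\eta),\qquad\text{tr}\,C_0=1-ma^2+\mathcal O(\eta). \tag{5}
$$

Assume (5). Suppose that $X$ is on the path, that $\text{Rank}(X)\le T+r$, and that $R=(\hat\Psi-X)/\nu$ has $\|R\|_F\le\kappa$. Then $\|X-\Psi\|_F\le\rho$. Since $X$ is the projection of $\hat\Psi$ onto a sublevel set, Lemma 3 gives

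$$
\langle R,\Psi'-\Psi\rangle\le\mathcal O(\eta^2s')\qquad\text{for all }\Psi'\in\mathcal F. \tag{6}
$$

*3) A noise direction left in the residual.* Let $Y$ be as in Lemma 4. Since $\dim\mathcal H=r+1$, some unit vector $h\in\mathcal H$ satisfies $YZ_0^\top h=0$. Applying one orthogonal change of basis to the first $m-1$ vectors of all three systems leaves (4) unchanged, so we may assume $h_1=h$.

Put $g=Z_0^\top h/|Z_0^\top h|$. This unit vector is orthogonal to $1$ and to every $v_i$. By (5),

$$
Zg=\frac{C_0h}{\sqrt{h^\top C_0h}}=\sqrt a\,h+\mathcal O(\eta).
$$

Let $u=\alpha h+\beta w_1$ and $y=\beta h-\alpha w_1$. Then $Uy=0$, $\Psi g=0$ and $Yg=0$. Lemma 4 gives $y^\top(X-\Psi)g/\nu=\mathcal O(\eta^2)$, and therefore

$$
y^\top Rg=\sqrt a\,\beta+\mathcal O(\eta). \tag{7}
$$

Apply (6) with $v_1$ replaced by $v_1\cos\eta\pm g\sin\eta$. This gives $|u^\top Rg|\sin\eta\le\kappa(1-\cos\eta)+\mathcal O(\eta^2)$, so $u^\top Rg=\mathcal O(\eta)$. As $w_1=\beta u-\alpha y$,

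$$
w_1^\top Rg=-\sqrt a\,\alpha\beta+\mathcal O(\eta). \tag{8}
$$

*4) Shrinkage of the topic directions.* For $m\le i\le T-1$, apply (6) with $(w_1,w_i,v_i)$ replaced by $(w_i,-w_1,g)$. Here

$$
\Psi'-\Psi=s'\beta(w_i-w_1)v_1^\top-s\,(w_1g^\top+w_iv_i^\top).
$$

Dividing by $s$ and using (8), we obtain

$$
|Rv_i|\ge w_i^\top Rv_i\ge\sqrt a\,\alpha\beta-\mathcal O(\eta). \tag{9}
$$

Next replace $w_1$ by $-w_1$, and $v_1$ by any unit vector in the span of $v_1$ and $g$. Put $x_h=h^\top Rv_1$ and $x_w=w_1^\top Rv_1$. By (8), $(u-2\beta w_1)^\top Rg=2\sqrt a\,\alpha\beta^2+\mathcal O(\eta)$. Maximizing (6) over the unit vector gives

$$
\sqrt{(\alpha x_h-\beta x_w)^2+4a\alpha^2\beta^4}\le\alpha x_h+\beta x_w+\mathcal O(\eta).
$$

Squaring yields $x_hx_w\ge a\alpha\beta^3-\mathcal O(\eta)$. Hence $|Rv_1|^2\ge x_h^2+x_w^2\ge2a\alpha\beta^3-\mathcal O(\eta)$. Together with (9),

$$
\|R\|_F^2\ge2a\alpha\beta^3+(T-m)a\alpha^2\beta^2+\|(I-U)R(J-V)\|_F^2-\mathcal O(\eta). \tag{10}
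$$

*5) Choice of parameters.* Take $\alpha=\beta=1/\sqrt2$ and discard the third term of (10). This gives $\|R\|_F^2\ge a(T-r)/4-\mathcal O(\eta)$. In the first case of the theorem this exceeds $\kappa^2$ when $a$ is close to $1/m$ and $\eta$ is small, which is a contradiction.

If $r=0$, then $Y=0$. By Lemma 4 and (5), the third term of (10) is

$$
\text{tr}\,C_0-\text{tr}(UC_0)+\mathcal O(\eta)=1-2a^2-a\alpha^2+\mathcal O(\eta).
$$

With $a=1/9$, $\alpha=5/13$ and $\beta=12/13$, (10) gives $\|R\|_F^2\ge1.026-\mathcal O(\eta)$, which contradicts $\kappa^2\le1.02$.

Thus $\|X-\hat\Psi\|_F>\kappa\nu$ on the event (5). The bound on $\|X-\Psi\|_F$ follows from $\|Z\|_F\le2$. ∎

**Discussion** For $r=0$, two frequent words carry noise of size about $\nu/\sqrt2$. One weak topic direction links them to rare words, and by (8) the fit passes half of this noise to the rare words. By (9), a convex objective that suppresses it must shrink each of the other $T-2$ directions by the same amount, $\nu/\sqrt8$. Knowing the word frequencies does not help, since all members of $\mathcal F$ share the same $p$.

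Theorem 1 concerns the rank of the solution itself and makes no claim of computational hardness. The spurious singular values are at most $\|X-\Psi\|_F$, and a separate thresholding step can remove them, as in [5], [10]. The experiments in [1] count singular values above a threshold, so they are consistent with the theorem.

## IV. A surrogate that attains the limit: theoretical guarantees

For $b\in\mathbb R_+^L$ let $D_b=\text{diag}(\sqrt{1+b_l})$. For $B\ge2$ we define the *self-weighted nuclear norm*

$$
F_B(X)=\max_{b\ge0}\Big\{\|D_bXJ\|_*+\frac{b^\top X1}{\sqrt M}-\frac{\sqrt M\,|b|^2}{2B}\Big\}. \tag{11}
$$

It is convex, being a maximum of convex functions of $X$. Row-weighted nuclear norms appear in [11], and maximizing over the weights is the idea of the local max norm [12]. The new ingredient in (11) is the linear term, which forces large weights onto the frequent words of $X$.

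*Theorem 5:* Let $T\ge1$, $r\ge0$, $m=r+2$ and

$$
\kappa^2=3+\frac1{4m}\Big(1+\frac{3m}B\Big)^2\big(T+2B\sqrt T+4B^2\big). \tag{12}
$$

Let $\Psi$ be a $\gamma$-distinct probability matrix of rank $t\le T$. Assume $\gamma>2\kappa\nu$ and $n\ge4B^2\kappa^2$. Then, with probability at least $1-3(B^2+1)/M$, every solution $X$ of (2) with $F=F_B$ satisfies:

1) $\|X-\Psi\|_F\le2\kappa\nu$,
2) $t\le\text{Rank}(X)\le t+r$.

With $B=2T^{1/4}$ and $r$ fixed, (12) becomes

$$
\kappa^2=\frac{T}{4(r+2)}+\mathcal O(T^{3/4}).
$$

The models of Theorem 1 satisfy the hypotheses of Theorem 5 for large $n$, so the two bounds agree to leading order. In particular, the optimal inflation for exact recovery is $(1+o(1))\sqrt{T/8}$.

The program does not impose positivity. By 1), the solution is nonnegative whenever all entries of $\Psi$ are at least $2\kappa\nu$. The proof of Theorem 5 rests on the next two lemmas.

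*Lemma 6:* The maximizer $b$ in (11) is unique. With $q=X1/M$, it satisfies

$$
b_l\ge Bq_l\quad\text{for all }l,\qquad |b|\le\frac{\sqrt5\,B\,\|X\|_F}{2\sqrt M}.
$$

*Proof:* Put $\Delta=XJ$. The function $\|D_b\Delta\|_*=\text{tr}\big[(\Delta^\top D_b^2\Delta)^{1/2}\big]$ is concave in $b$ and nondecreasing in each $b_l$. By the triangle inequality it is Lipschitz in $b_l$ with constant $|\Delta_{l\cdot}|/2$. The objective in (11) is therefore strictly concave with a unique maximizer, and optimality in the coordinate $b_l$ gives

$$
Bq_l\le b_l\le B\Big(|q_l|+\frac{|\Delta_{l\cdot}|}{2\sqrt M}\Big).
$$

The bound on $|b|$ follows from $|X_{l\cdot}|^2=Mq_l^2+|\Delta_{l\cdot}|^2$ and the Cauchy–Schwarz inequality. ∎

*Lemma 7:* For every probability vector $p$ there is a subspace of codimension at most $r$ on which

$$
m\,x^\top\Sigma_px\le\sum_l\min(1,2mp_l)\,x_l^2 .
$$

*Proof:* See Appendix B. ∎

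*Proof of Theorem 5:* By (1), with the stated probability we have $\|Z\|_F^2\le2$ and $C\preceq\Sigma_p+I/B$. Assume both. Part 1) follows from the triangle inequality. Since $\gamma>2\kappa\nu$, the Eckart–Young theorem then gives $\text{Rank}(X)\ge t$, as in [1]. Suppose for a contradiction that $\text{Rank}(X)>t+r$.

*1) The weights.* Let $b$ be the maximizer at $X$, and put $D=D_b$ and $\Delta=XJ$. The assumption on $n$ gives $\|X-\Psi\|_F\le\sqrt M/B$. Hence $|q-p|\le1/B$ and $\|X\|_F\le\frac32\sqrt M$. By Lemma 6,

$$
1+b_l\ge\max(1,Bp_l),\qquad|b|\le2B. \tag{13}
$$

*2) Optimality conditions.* We have $F_B(X)\ge F_B(q1^\top)+\|\Delta\|_*$ and $\Delta\ne0$, so $X$ does not minimize $F_B$ over $\mathcal A$. The matrix $\hat\Psi$ is strictly feasible in (2). The ball constraint is therefore active with a positive multiplier.

Since $b$ is unique and locally bounded, $\partial F_B(X)$ is the subdifferential of the expression in braces in (11) at this $b$ [13, Sec. VI.4.4]. So $R=(\hat\Psi-X)/\nu$ satisfies

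$$
\|R\|_F=\kappa,\qquad R=\tau P\big(DW+b1^\top/\sqrt M\big), \tag{14}
$$

where $\tau>0$ and $W$ is a subgradient of the nuclear norm at $D\Delta$. We may take $W=WJ$, because $WJ$ is again such a subgradient.

Put $S=(D\Delta\Delta^\top D)^{1/2}$. Then $\|W\|\le1$, $SW=D\Delta$, and $|W^\top z|=|z|$ for $z$ in the range of $S$. The matrix $\Lambda=D^{-1}SD^{-1}/(\tau\nu)$ is positive semidefinite. Its range is the column space of $\Delta$, which is orthogonal to $1$, so $\Lambda P=\Lambda$. Now (14) gives $\Lambda RJ=\Delta/\nu$, that is,

$$
(I+\Lambda)RJ=\hat\Psi J/\nu. \tag{15}
$$

*3) A bound on $\tau$.* The range of $\Lambda$ has dimension at least $t+r$, while $\Psi J$ has rank $t-1$. The range therefore contains a unit vector $x$ that lies in the subspace of Lemma 7 and satisfies $x^\top\Psi J=0$.

Put $y=(I+\Lambda)x$. Then $Py=y$, and $Dy$ is in the range of $S$. By (14) and (15),

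$$
\tau|Dy|=|y^\top RJ|=|x^\top ZJ|\le\sqrt{x^\top Cx}.
$$

Also $1\le x^\top y\le|D^{-1}x|\,|Dy|$. Hence

$$
\tau^2\le(x^\top Cx)(x^\top D^{-2}x)\le\frac1{4m}\big(m\,x^\top Cx+x^\top D^{-2}x\big)^2 .
$$

The numbers $\min(1,2mp_l)$ and $1/\max(1,Bp_l)$ lie in $[0,1]$ and have product at most $2m/B$. Their sum is thus at most $1+2m/B$. Lemma 7, (13) and $C\preceq\Sigma_p+I/B$ give

$$
\tau^2\le\frac1{4m}\Big(1+\frac{3m}B\Big)^2. \tag{16}
$$

*4) The size of the residual.* We split $R$ along the orthogonal projections $J-V$, $V$ and $I-J$.

By (15), $R(J-V)=(I+\Lambda)^{-1}Z(J-V)$, so $\|R(J-V)\|_F^2\le2$.

The matrix $K=WVW^\top$ satisfies $0\preceq K\preceq I$ and $\text{tr}\,K\le T$. By (14),

$$
\|RV\|_F^2\le\tau^2\sum_l(1+b_l)K_{ll}\le\tau^2\big(T+|b|\sqrt T\big).
$$

Finally, $\|R(I-J)\|_F^2\le\tau^2|b|^2$.

Adding the three bounds and using (12), (13) and (16), we obtain $\|R\|_F^2\le\kappa^2-1$. This contradicts (14). ∎

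**Discussion** The weights are needed for the optimal constant. The path of the unweighted surrogate $\|XJ\|_*$ soft-thresholds the singular values of $\hat\Psi J$. At a point of rank $T$ on this path, $R$ has $T-1$ singular values equal to $\|R\|$. Consider (4) with $m=2$, $\alpha=0$ and $a$ close to $1/2$. The derivation of (7) does not use Lemma 3 and remains valid, so $\|R\|\ge\sqrt a-\mathcal O(\eta)$. Soft thresholding therefore needs $\kappa^2\ge(T-1)/2$, which is asymptotically twice the optimal radius.

## V. The nuclear norm and likelihood formulations

### A. Nuclear norm minimization over probability matrices

One topic needs no inflation, because the rank-one members of $\mathcal A$ form a convex set. The confidence-constrained nuclear norm minimization (CNM) of [1], which minimizes $\|X\|_*$ over the probability matrices in the ball, can nevertheless fail in this case.

*Proposition 8:* Let $\Psi=p1^\top$, with $p$ positive and nonuniform, and let

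$$
\kappa^2<1-|p|^2+\big(L-|p|^{-2}\big)\Big(\sum_lp_l^3-|p|^4\Big). \tag{17}
$$

The probability that CNM with radius $\kappa\nu$ has a rank-one solution tends to zero as first $n\to\infty$ and then $M\to\infty$.

*Proof:* A rank-one solution has the form $q1^\top$, with $q\to p$ in probability as $n\to\infty$. Positivity is then inactive. The only minimizer of $\|\cdot\|_*$ on $\mathcal A$ is the uniform matrix, so the ball constraint is active. Thus

$$
R=\frac{\hat\Psi-q1^\top}{\nu}=\tau P\Big(\frac{q1^\top}{|q|\sqrt M}+W\Big),\qquad q^\top W=0,\quad W1=0,\quad\|W\|\le1 .
$$

Multiplying by $J$ gives $ZJ=\tau PW$. With $q^\top W=0$ this forces $\tau W=(I-1q^\top)ZJ$. Multiplying on the left by $1^\top/\sqrt L$ gives $\tau\ge\sqrt L\,|q^\top ZJ|$. Hence

$$
\kappa^2=\|ZJ\|_F^2+\tau^2\Big(1-\frac1{L|q|^2}\Big)\ge\|ZJ\|_F^2+\big(L-|q|^{-2}\big)|q^\top ZJ|^2 .
$$

By (1), the right side converges in probability to the right side of (17). ∎

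For Zipf frequencies $p_l\propto1/l$ on $20{,}000$ words, the right side of (17) exceeds $17$. CNM then needs more than four times its prescribed radius to report a single topic.

### B. Likelihood confidence constraints

The first formulation in [1] constrains the deviance

$$
\text{Dev}(X)=2n\sum_dD_{kl}(\hat\Psi_{\cdot d}\|X_{\cdot d}).
$$

Here we take surrogates that equal $+\infty$ off the probability matrices. The *likelihood path* of $F$ consists of the minimizers of $\text{Dev}$ over its sublevel sets.

*Theorem 9:* Fix $L,M>T\ge2$ and $c>0$. Let $G$ be an $(L-T)\times(M-T)$ standard Gaussian matrix. For every sequence of surrogates $F_n$ there are topic models $\Psi_n$ with $T$ topics and smallest nonzero singular value $n^{-1/4}$, for all large $n$, with the following property. The probability $\pi_n$ that the likelihood path of $F_n$ contains an $X$ with $\text{Rank}(X)\le T$ and $\text{Dev}(X)\le c$ satisfies

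$$
\limsup_{n\to\infty}\pi_n\le\Pr\big(\|G\|_F^2+(T-1)\|G\|^2\le c\big). \tag{18}
$$

*Proof:* Let $s=n^{-1/4}$ and $\rho=n^{-1/2}\log n$. Apply Lemma 3 to the family

$$
11^\top/L+s\sum_{i=1}^{T-1}u_iv_i^\top,
$$

where $(u_i)$ and $(v_i)$ are orthonormal systems of zero-sum vectors, and call the result $\Psi_n$. The simplex argument after (4) shows that it is a topic model for large $n$. With probability tending to one, $\|\hat\Psi-\Psi_n\|_F\le\rho/2$.

On this event, let $X$ be as in the statement. Pinsker's inequality gives $n\|X-\hat\Psi\|_F^2\le c$. So $\|X-\Psi_n\|_F\le\rho$, and all entries of $X$ are $1/L+o(1)$. Define

$$
R_{ld}=\sqrt{n/L}\;(\hat\Psi_{ld}-X_{ld})/X_{ld}.
$$

Up to a multiple of $11^\top$, this is a positive multiple of $-\nabla\text{Dev}(X)$. First-order optimality shows that $R$ satisfies the hypothesis of Lemma 3. By Taylor expansion, $R=\sqrt{nL}(\hat\Psi-X)+o(1)$ and $\text{Dev}(X)=\|R\|_F^2+o(1)$.

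Put $R_\perp=(P-U)R(J-V)$. In (3), replace $(u_i,v_i)$ by a leading pair of singular vectors of $R_\perp$. Since $\rho/s\to0$, this gives $u_i^\top Rv_i\ge\|R_\perp\|-o(1)$ for each $i$. Hence

$$
\text{Dev}(X)\ge\|R_\perp\|_F^2+(T-1)\|R_\perp\|^2-o(1).
$$

Since $\sqrt n\,\rho^2/s\to0$, Lemma 4 gives $R_\perp=\sqrt{nL}\,(P-U)(\hat\Psi-\Psi_n)(J-V)+o(1)$. The columns of $\sqrt{nL}(\hat\Psi-\Psi_n)$ converge in law to independent $\mathcal N(0,P)$ vectors. Along any subsequence on which $U$ and $V$ converge, the projected noise therefore converges to $G$ in suitable orthonormal bases. This proves (18). ∎

**Discussion** The asymptotically exact confidence constraint takes $c$ to be the $1-\delta$ quantile of $\chi^2_{(L-1)M}$. Fix $T$, let $L\to\infty$ and $M/L\to\infty$, and let $z_{1-\delta}$ be the normal quantile. Then

$$
c=(L-1)M+(z_{1-\delta}+o(1))\sqrt{2LM}.
$$

For an $l\times j$ standard Gaussian matrix $G$ with $l\to\infty$ and $l/j\to0$, the spectral distribution of $(GG^\top-jI)/(2\sqrt{lj})$ converges to the semicircle law on $[-1,1]$ [14]. So $\|G\|^2\ge M+(2-o(1))\sqrt{LM}$ in probability. By the central limit theorem for $\|G\|_F^2$, the right side of (18) is at most

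$$
\Pr\big(\mathcal N(0,1)\le z_{1-\delta}-\sqrt2\,(T-1)\big)+o(1).
$$

Each additional topic thus costs at least $\sqrt2$ standard deviations. At the level $0.9$ used in [1], the limiting worst-case success probability of any convex surrogate is below $0.45$ for two topics, $0.07$ for three and $0.002$ for four.

## VI. Conclusion

In this paper, we showed that no convex objective inherits the guarantee of confidence-constrained rank minimization beyond one topic. To recover up to $T$ topics, the Frobenius ball must be enlarged by the factor $(1+o(1))\sqrt{T/8}$, and a self-weighted nuclear norm shows that this factor suffices. The radius of a convex method therefore cannot be set from the noise level and the confidence level alone.

Three questions remain. Our bounds meet only to leading order in $T$, so the optimal inflation for small $T$ is unknown. For the likelihood constraint we proved a lower bound only. Finally, we do not know whether the guarantee of Theorem 5 survives a positivity constraint when $\Psi$ has zero entries.

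## Appendix A: Moments of the sampling noise

Fix a document with word distribution $\psi$. Then $Z_{\cdot d}=(nM)^{-1/2}\sum_{j=1}^n\xi_j$, where the $\xi_j$ are independent centered word indicators with covariance $\Sigma_\psi$. We have $\mathbb E|\xi_j|^2=\text{tr}\,\Sigma_\psi\le1$ and $|\xi_j|^2\le2$. This gives the first claim in (1). Averaging $\Sigma_\psi$ over the documents gives the second. Moreover,

$$
\mathbb E\Big|\sum_j\xi_j\Big|^4=n\,\mathbb E|\xi_1|^4+n(n-1)\big((\text{tr}\,\Sigma_\psi)^2+2\|\Sigma_\psi\|_F^2\big)\le3n^2,
$$

so $\mathbb E|Z_{\cdot d}|^4\le3/M^2$. By independence, $\mathbb E\|C-\mathbb EC\|_F^2$ and $\text{Var}(\text{tr}\,C)$ are both at most $\sum_d\mathbb E|Z_{\cdot d}|^4\le3/M$.

## Appendix B: Proof of Lemma 7

The set $H=\{l:p_l>1/m\}$ has at most $m-1=r+1$ elements. If it has at most $r$, take the subspace of vectors vanishing on $H$. The claim then follows from $\Sigma_p\preceq\text{diag}(p)$.

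Otherwise, take the vectors with a common value $x_0$ on $H$. They form a subspace of codimension $r$. Put $Q=\sum_{l\notin H}p_l<1/m$. In the identity $x^\top\Sigma_px=\sum_{l<l'}p_lp_{l'}(x_l-x_{l'})^2$, use

$$
(x_l-x_0)^2\le mx_0^2+\frac m{m-1}x_l^2,\qquad(x_l-x_{l'})^2\le2x_l^2+2x_{l'}^2\qquad(l,l'\notin H).
$$

This gives

$$
m\,x^\top\Sigma_px\le m^2Q(1-Q)\,x_0^2+\sum_{l\notin H}mp_l\Big[\frac{m(1-Q)}{m-1}+2(Q-p_l)\Big]x_l^2 .
$$

All coefficients are nondecreasing in $Q$ on $[0,1/m]$, so we may replace $Q$ by $1/m$. The first term becomes $(m-1)x_0^2=\sum_{l\in H}x_l^2$. With $y=mp_l\le1$, the coefficient of $x_l^2$ becomes

$$
y\Big(1+\frac2m(1-y)\Big)\le y(2-y)\le\min(1,2y).\qquad∎
$$
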